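# $k$-Mixup Is Consistent for Every Density: Total Variation Convergence of Minibatch Displacement Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixup trains on convex combinations of examples, and these can land on real data while carrying the wrong label. $k$-mixup was proposed to prevent this by pairing two batches of $k$ examples through an optimal assignment. We prove that it succeeds. Whenever the features have a density, the law of a labeled $k$-mixup example converges to the data law in total variation as $k\to\infty$. No smoothness, support, moment or margin condition is needed, and the mixing strength stays fixed. For bounded losses, the $k$-mixup risk therefore converges to the true risk uniformly over all measurable predictors, and its minimizers are Bayes consistent. With $N$ training points, uniform convergence holds for Lipschitz constants up to $(N^2/k)^{1/d}$, whereas ordinary training can memorize beyond $N^{1/d}$. We also show that, for any two densities in dimension at least three, minibatch displacement interpolation converges in total variation to McCann's interpolation, uniformly in time.

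## 1 Introduction

Mixup (Zhang et al., 2018) replaces training examples by random convex combinations of two of them. A combination may fall among real data of another class, so that the learner receives contradictory labels. This effect, called manifold intrusion by Guo et al. (2019), biases the objective, and more data do not remove the bias.

Greenewald et al. (2023) proposed $k$-mixup as a remedy: draw two batches of size $k$, match them optimally, and mix only matched points. They showed that for large $k$ most synthetic points stay near the data and few matches join different clusters. This leaves open the question behind the method. *Does a flexible model trained with $k$-mixup learn the right classifier?*

Short matches do not settle the question. They give weak convergence of the training distribution, which controls one continuous predictor at a time. A trained model is chosen after $k$ and can exploit structure at any scale. To control all predictors at once we need convergence in total variation, and this depends on the matching at the scale $k^{-1/d}$ of individual points. We establish the following.

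- **Distributional results:**
  - For any two densities on $\mathbb R^d$, $d\ge3$, minibatch displacement interpolation converges in total variation to the population interpolation, uniformly in time (Theorem 3.1).
  - In every dimension, for every feature density and every labeling, the law of a $k$-mixup example converges in total variation to the data law (Theorem 3.2).
- **Learning results:**
  - $k$-mixup is Bayes consistent and recovers the class probabilities as $k\to\infty$ (Corollary 3.3). No fixed $k$ has this property (Proposition 3.4).
  - On a finite training set, it generalizes over classes large enough to memorize almost all the data (Theorem 4.1).

**Related works.** Chidambaram et al. (2022) compute the mixup-optimal classifier and give datasets on which it fails. Liu et al. (2023) study the label noise that mixup creates. Baena et al. (2022) and Bouniot et al. (2023) reduce intrusion by making the mixing depend on distance.

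Averaged minibatch transport was studied by Fatras et al. (2020) and is widely used in flow matching (Pooladian et al., 2023; Tong et al., 2024). The closest result we know is that of Boïté et al. (2026). They prove weak and $W_2$ convergence of the averaged plan under second moments, with rates for discrete targets. We know of no earlier total variation convergence result for the interpolant between two densities.

Our starting point is an exact identity of Xu (2026), which turns averaged matching into semidiscrete transport with Dirichlet masses. Goldman et al. (2018) take microscopic limits of transport potentials with stationary second differences, for uniform points on the two-dimensional torus. We need such limits for merely measurable densities, and obtain them by a different argument. Our uniqueness lemma is related to Huesmann & Sturm (2013) and to the periodic Liouville theorems of Caffarelli & Li (2004) and Jin et al. (2025). Its proof adapts the classical Brunn–Minkowski uniqueness argument for Minkowski's problem (Schneider, 2014). We also borrow random rooting from Aldous & Steele (2004), and Furstenberg's (1967) principle that independent noise cannot correlate with a process of zero entropy.

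## 2 The Vicinal Distribution

Throughout, $\|\nu\|=\sup_{|g|\le1}\int g\,d\nu$ is the total variation norm, $|S|$ is the volume of a set $S$, and $B_r(x)$ is an open ball.

**Minibatch interpolation.** Let $\mu_0,\mu_1$ be probability measures on $\mathbb R^d$ with densities $\rho_0,\rho_1$. Draw $X_1,\dots,X_k\sim\mu_0$ and $X_1',\dots,X_k'\sim\mu_1$ independently. Match them by the almost surely unique permutation $\sigma$ minimizing $\sum_i|X_i-X'_{\sigma(i)}|^2$. Let $\pi_k$ be the law of a uniformly chosen matched pair $(X,X')$, and let
$$\nu_{k,t}=\text{law of }(1-t)X+tX'.$$

There is a unique coupling $\gamma$ of $\mu_0,\mu_1$ with cyclically monotone support. It is induced by the gradient $T=\nabla\varphi_\infty$ of a convex function, and this requires no moments (McCann, 1995). McCann's interpolation is $\mu_t=(T_t)_\#\mu_0$, where $T_t=(1-t)\mathrm{id}+tT$. If $\mu_0=\mu_1$, then $T=\mathrm{id}$ almost everywhere.

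**$k$-mixup.** Let $P$ be a data law on $\mathbb R^d\times\{1,\dots,m\}$ with feature marginal $\mu$. Write $Y$ for the one-hot label and $\eta(x)=\mathbb E[Y\mid X=x]$. Draw both batches from $P$ and match their features. With an independent $t\sim\beta(\alpha,\alpha)$, set
$$(\tilde X,\tilde Y)=(1-t)(X,Y)+t(X',Y').$$
Standard mixup is the case $k=1$. Let $\nu_k$ be the law of $\tilde X$, and define the vicinal law by $P_k(S\times\{c\})=\mathbb E[\tilde Y_c\mathbf 1_S(\tilde X)]$. For a loss $\ell$ extended affinely to soft labels, as cross-entropy is, the true and $k$-mixup risks are
$$\mathcal E(f)=\int\ell(f(x),c)\,dP,\qquad \mathcal E_k^{mix}(f)=\int\ell(f(x),c)\,dP_k .$$

**Why locality is not enough.** Let $\mu$ be uniform on a cube. Divide the cube into cells of side $h$, and pair each point with its reflection through the center of its cell. This is a symmetric self-coupling with matches of length $O(h)$, yet all midpoints lie on a lattice. Even with $t\sim\beta(\alpha,\alpha)$, the total variation distance from $\mu$ is a positive constant independent of $h$. We must show that optimal matching leaves no such pattern after averaging over batches.

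## 3 Density & Label Preservation

### 3.1 Interpolated features

**Theorem 3.1.** *Let $d\ge3$, and let $\mu_0,\mu_1$ be any absolutely continuous probability measures on $\mathbb R^d$. Then*
$$\lim_{k\to\infty}\ \sup_{0\le t\le1}\|\nu_{k,t}-\mu_t\|=0 .$$

The proof is outlined in Section 5 and given in Appendix E. The densities may be unbounded, heavy-tailed or supported on Cantor sets, and $T$ may be discontinuous. The plans themselves do not converge in this sense, since $\pi_k$ and $\gamma$ are mutually singular for every $k$.

The curve $(\nu_{k,t})_t$ is also the probability path of minibatch optimal transport flow matching, so the theorem applies to that method directly.

### 3.2 Interpolated labels

**Theorem 3.2.** *Let $d\ge1$ and $\alpha>0$. For every data law $P$ whose features have a density,*
$$\lim_{k\to\infty}\|P_k-P\|=0 .$$
*If $d\ge3$, the convergence is uniform over $\alpha\in(0,\infty)$.*

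The proof is in Appendix F. Uniformity in $\alpha$ is relevant because Greenewald et al. raise $\alpha$ together with $k$ in their experiments.

**Corollary 3.3.** *In the setting of Theorem 3.2:*

1. *For every bounded loss, $\sup_f|\mathcal E_k^{mix}(f)-\mathcal E(f)|\to0$, where $f$ ranges over all measurable predictors.*
2. *Let $f_k$ minimize the $k$-mixup cross-entropy, up to $o(1)$, over all measurable maps into the simplex. Then $\int|f_k-\eta|_1\,d\mu\to0$, and the error of $\arg\max f_k$ tends to the Bayes error.*

The first part is immediate. For the second, put $\eta_k(x)=\mathbb E[\tilde Y\mid\tilde X=x]$. Pinsker's inequality gives $\int|f_k-\eta_k|_1d\nu_k\to0$. Also $\int|\eta_k-\eta|_1d\nu_k\le2\|P_k-P\|$ and $\|\nu_k-\mu\|\le\|P_k-P\|$. Finally, the excess classification error is at most $\int|f_k-\eta|_1d\mu$.

The limit $k\to\infty$ is necessary. The next statement adapts the three-point example of Chidambaram et al. (2022) and is proved in Appendix G.

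**Proposition 3.4.** *For every $d,k,\alpha$ and $\delta>0$, there is a two-class law with bounded density and separated classes for which $\arg\max\eta_k$ misclassifies at least a fraction $1-\delta$ of one class.*

## 4 Generalization Past the Memorization Threshold

Now take $N$ independent examples from $P$, and let the batches be independent uniform $k$-subsets of this training set. Write $\hat{\mathcal E}^{mix}_{k,N}$ for the training loss, averaged over batches and $t$. Let $\mathcal F_L$ be the class of all $L$-Lipschitz maps $\mathbb R^d\to\mathbb R^m$, with $L\ge1$.

**Theorem 4.1.** *Let the features have a density, fix $\alpha>0$, and let each $\ell(\cdot,c)$ be bounded and Lipschitz. If*
$$k\to\infty,\qquad k^2=o(N),\qquad L^d=o(N^2/k),$$
*then $\mathbb E\sup_{f\in\mathcal F_L}|\hat{\mathcal E}^{mix}_{k,N}(f)-\mathcal E(f)|\to0$.*

The proof is in Appendix H. If also $L\to\infty$, then every sequence of approximate minimizers over $\mathcal F_L$ attains the Bayes risk in probability, since Lipschitz functions are dense for convergence in measure.

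Ordinary training has no such guarantee once $L^d/N\to\infty$. Choose $\delta$ with $N\delta^d\to0$ and $L\delta\to\infty$. By Lebesgue differentiation, the $\delta$-balls around the training points have total $\mu$-mass $o(1)$, and all but $o(N)$ of them are isolated, in probability. A member of $\mathcal F_L$ can then fit almost every label while being constant outside these balls.

Thus for $L=N^{3/(2d)}$ and $k\approx N^{1/4}$, vanishing training error says nothing about test error, while minimizing the $k$-mixup loss is consistent. For standard mixup with fixed $\alpha$, the same proof gives convergence to the biased risk $\mathcal E_1^{mix}$.

## 5 Microscopic Structure of the Matching

**Cells.** Fix the first batch and $X_1',\dots,X_{k-1}'$. Let $c_i$ be the least cost of matching these $k-1$ points to $\{X_j\}_{j\ne i}$. Up to ties, the last point $X_k'$ is matched to $X_i$ exactly when it lies in
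$$L_i=\{y:\ |y-X_i|^2+c_i\le|y-X_j|^2+c_j\ \text{ for all }j\}.$$
By exchangeability,
$$\pi_k=\mathbb E\gamma_k,\qquad\gamma_k=\sum_i\delta_{X_i}\otimes\mu_1|_{L_i}.\tag{1}$$

Xu (2026, Theorem 2 and its proof in Section 2.1) shows that, *given distinct $X_1,\dots,X_k$, the vector of masses $w_i=\mu_1(L_i)$ is uniform on the simplex.* This requires atomless cost differences, which holds here, and is stated for integrable costs. Integrability is removed by conditioning $\mu_1$ on a ball and letting its radius grow, since the conditioned laws converge in total variation.

We may therefore realize all $k$ on one probability space with $w_i=\omega_i/\sum_{j\le k}\omega_j$. Here $(X_i,\omega_i)_{i\ge1}$ are i.i.d. with law $\mu_0\otimes\mathrm{Exp}(1)$.

For convex $\varphi$, let $\mathrm{MA}(\varphi)(S)=|\partial\varphi(S)|$ be its Monge–Ampère measure and $D^2\varphi$ its Hessian measure. Let $\varphi_k$ be the Legendre transform of $y\mapsto\max_i\{X_i\cdot y-(|X_i|^2+c_i)/2\}$. Then
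$$\partial\varphi_k(X_i)=L_i,\qquad \mathrm{MA}(\varphi_k)=\sum_i|L_i|\,\delta_{X_i}.$$

**The limiting object.** At the scale of individual points, $\varphi_k$ is described as follows.

**Definition 5.1.** Let $\theta>0$ and let $A$ be positive definite. Let $\xi=\sum_i\omega_i\delta_{x_i}$ be a Poisson process of intensity $\theta$ with independent $\mathrm{Exp}(1)$ weights. A random convex $\varphi:\mathbb R^d\to\mathbb R$, defined jointly with $\xi$, is a *stationary potential* with parameters $(\theta,A)$ if:

1. the law of $(\xi,D^2\varphi)$ is translation invariant;
2. $\mathrm{MA}(\varphi)=\theta^{-1}(\det A)\,\xi$;
3. almost surely, $R^{-2}\varphi(Rx)\to\frac12x\cdot Ax$ locally uniformly as $R\to\infty$.

Such a $\varphi$ is almost surely differentiable at any given point, because its set of nondifferentiability is stationary and Lebesgue null.

**Lemma 5.2.** *The Hessian of a stationary potential is almost surely a measurable function of $(\theta,A,\xi)$, and this function is the same for all stationary potentials.*

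For $\mu_0$-almost every $x$, the function $\varphi_\infty$ is twice differentiable in the sense of Alexandrov, its Hessian $A(x)$ is positive definite, and
$$\rho_1(Tx)\det A(x)=\rho_0(x)>0$$
(McCann, 1997). Let $\Omega$ be the interior of the convex hull of $\operatorname{supp}\mu_0$, so that $\mu_0(\Omega)=1$. Call a compact $K\subset\Omega$ of positive volume *regular* if all its points have these properties and are Lebesgue points of $\rho_0$, and if $\rho_0,T,A$ are continuous on $K$. By Lusin's theorem, $\mu_0(K^c)$ can be made arbitrarily small.

Let $x_0$ be uniform on a regular $K$ and independent of the batches. Put $h=k^{-1/d}$, $\theta=\rho_0(x_0)$ and $A=A(x_0)$. For a possibly random vector $p$, define
$$x_i^k=\frac{X_i-x_0}{h},\qquad\xi_k=\sum_{i\le k}\omega_i\delta_{x_i^k},\qquad\varphi_k^p(x)=\frac{\varphi_k(x_0+hx)-\varphi_k(x_0)-h\,p\cdot x}{h^2}.$$
Write $\varphi_k^\circ$ for the choice $p=\nabla\varphi_k(x_0)$.

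**Proposition 5.3.** *In every dimension, $(\theta,A,\xi_k,\varphi_k^\circ)$ converges in law to $(\theta,A,\xi,\varphi)$. Given $(\theta,A)$, the limit is a stationary potential with $\varphi(0)=0$ and $\nabla\varphi(0)=0$. Moreover, for every $R$,*
$$\max_{i:|x_i^k|\le R}\ k\int_{L_i}\Big|\rho_1(y)-\frac{\theta}{\det A}\Big|\,dy\to0\quad\text{in probability.}\tag{2}$$

Here marked point configurations converge locally, and convex functions converge locally uniformly.

Call the dimension *pinned* if some stationary potential with parameters $(1,I)$ has $(\xi,\nabla\varphi-\mathrm{id})$ stationary.

**Lemma 5.4.** *Every $d\ge3$ is pinned. In a pinned dimension there is a vector field $V=V(\theta,A,\xi)$, measurable and covariant under translations of $\xi$, such that every stationary potential satisfies*
$$\nabla\varphi(x)=Ax+V(x)+v\tag{3}$$
*for a random constant vector $v$.*

These statements are proved in Appendices B–D.

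**From cells to total variation.** Locally, the interpolated cells form a stationary pattern displaced by an unknown translation. For rough densities we have no bound on this translation in units of $h$, and it could in principle align the pattern with a test function. Convexity prevents this. Up to errors of order $h$, the whole field of translations has only $e^{o(k)}$ possible values, too few to correlate with $k$ independent points.

If the dimension is not pinned, matches are much longer than $h$. The randomness of $t$ then averages the pattern along long lines, and rotation invariance makes this average uniform.

## 6 Conclusions and Future Work

Optimal matching removes the bias of mixup for every feature density, without weakening the mixing weights. Some assumption on the features is needed for convergence in total variation: if the data lie on a sphere, almost no interpolated point does. A version for curved manifolds, after projection onto the manifold, remains open.

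Our results are asymptotic and give no rate, so they do not explain the gains observed with small $k$ on images. We also have not proved Theorem 3.1, or uniformity in $\alpha$, in dimensions one and two.

## A The Macroscopic Limit

We use standard facts about convex functions (Evans & Gariepy, 2015; Figalli, 2017). Under locally uniform convergence, Hessian and Monge–Ampère measures converge vaguely, and gradients converge in $L^1_{loc}$. Subgradients at converging points stay bounded and accumulate only at subgradients of the limit. Also,
$$\operatorname{diam}\partial\varphi(B_r(x))\le C r^{1-d}\,\Delta\varphi(B_{2r}(x)).\tag{4}$$
Indeed, two applications of Poincaré's inequality put $\varphi$ within $Cr^2\Delta\varphi(B_{2r})$ of an affine function in $L^1(B_{2r})$. The interior gradient bound for convex functions then gives (4).

**Lemma A.1.** *Let $K$ be regular, and let $K'\subset\Omega$ be a compact convex neighborhood of $K$. There is a deterministic $M_0$ such that almost surely, for every positive sequence $\delta_k\to0$:*

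*(a) $\varphi_k$ is finite near $K'$ and $\partial\varphi_k(K')\subset B_{M_0}$ for all large $k$;*

*(b) $\sup\{|p-T(x)|:x\in K,\ p\in\partial\varphi_k(B_{\delta_k}(x))\}\to0$;*

*(c) $\limsup_k|B_{\delta_k}|^{-1}\int_K\operatorname{tr}\big[A(x)^{-1}D^2\varphi_k(B_{\delta_k}(x))\big]dx\le d|K|$.*

*Moreover, under $\pi_k$, both $X'-T(X)$ and $\rho_1(X')-\rho_1(T(X))$ tend to zero in probability.*

*Proof.* Almost surely the marginals of $\gamma_k$ converge weakly to $\mu_0,\mu_1$. Every limit of $\gamma_k$ has cyclically monotone support, so $\gamma_k\to\gamma$, and $\pi_k\to\gamma$ by (1). The marginals of $\pi_k$ are fixed. The last assertion therefore follows by approximating $T$ in $\mu_0$-measure, and $\rho_1$ in $\mu_1$-measure, by bounded uniformly continuous functions.

Choose finitely many $(x^j,y^j)\in\operatorname{supp}\gamma$ with $K'$ in the interior of $\operatorname{conv}\{x^j\}$. They are limits of points $(x_k^j,y_k^j)$ in the graph of $\partial\varphi_k$. For $x\in K'$ and $p\in\partial\varphi_k(x)$, monotonicity gives
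$$p\cdot(x_k^j-x)\le y_k^j\cdot(x_k^j-x)\le C .$$
For large $k$, the convex hull of the vectors $x_k^j-x$ contains a fixed ball about zero. This proves (a).

Hence the $\varphi_k$ are precompact on $\Omega$ modulo constants. Any limit $\psi$ satisfies $T(x)\in\partial\psi(x)$ for $\mu_0$-almost every $x$. Fix $x\in K$, and consider the monotone maps
$$F_\delta(z)=\delta^{-1}\big(\partial\psi(x+\delta z)-T(x)\big).$$
Since $x$ is a density point of $\{\rho_0>0\}$, the set $F_\delta(z)$ contains a point $A(x)z+o(1)$ for $z$ in an asymptotically dense subset of each ball. The argument for (a) shows that the $F_\delta$ are locally bounded. Any limit $(z,p)$ of points of their graphs satisfies $(p-A(x)z')\cdot(z-z')\ge0$ for all $z'$, so $p=A(x)z$.

Thus $\psi$ is twice differentiable at every $x\in K$, with gradient $T(x)$ and Hessian $A(x)$. This gives (b) by compactness. It also gives $D^2\psi(B_\delta(x))/|B_\delta|\to A(x)$ at every point of $K$. The singular part of $D^2\psi$ therefore does not charge $K$, and $D^2\psi|_K=A\,dx$.

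Extend $A^{-1}$ from $K$ to a continuous positive semidefinite field $\Theta$. By Fubini, the expression in (c) is at most $\int_{K+B_{\delta_k}}\operatorname{tr}(\Theta\,D^2\varphi_k)+o(1)$. Along a subsequence converging to $\psi$, its upper limit is at most $\int_K\operatorname{tr}(\Theta\,D^2\psi)=d|K|$. ∎

From now on, when the conclusion of (a) holds at $k$, we replace $\varphi_k$ by a convex $M_0$-Lipschitz extension of $\varphi_k|_{K'}$. Otherwise we replace it by zero. With probability tending to one, nothing changes near $K$. The mass of $\Delta\varphi_k$ on each bounded set now has a deterministic bound.

## B Proof of Lemma 5.2

Substitute $\varphi(x)=c\,\Phi(\Lambda x)$, where
$$\Lambda=\theta^{1/d}(\det A)^{-1/(2d)}A^{1/2},\qquad c=\theta^{-2/d}(\det A)^{1/d}.$$
This reduces the claim, measurably in the parameters, to $(\theta,A)=(1,I)$. If $d=1$, then $D^2\varphi=\mathrm{MA}(\varphi)=\xi$. Let $d\ge2$.

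Couple two stationary potentials $\varphi,\varphi'$ conditionally independently over the same $\xi$. Then $(\xi,D^2\varphi,D^2\varphi')$ is stationary. It suffices to prove that $\varphi-\varphi'$ is affine. Write $C_i=\partial\varphi(x_i)$ and $C_i'=\partial\varphi'(x_i)$. Both are convex bodies of volume $\omega_i$.

**The cells are translates.** The function $\bar\varphi=(\varphi+\varphi')/2$ has $\partial\bar\varphi(x_i)=(C_i+C_i')/2$. By the Brunn–Minkowski inequality, the stationary measure $\zeta=\mathrm{MA}(\bar\varphi)-\xi$ is nonnegative.

Property 3 and continuity of MA give $\mathrm{MA}(\bar\varphi)(B_R)/|B_R|\to1$. Also $\xi(B_R)/|B_R|\to1$, so $\zeta(B_R)/|B_R|\to0$ almost surely. Averaging $\min\{1,\zeta(B_1(a))\}$ over $a\in B_R$ and taking expectations shows that $\zeta=0$. The equality case of Brunn–Minkowski now gives $C_i'=C_i+a_i$ for some vectors $a_i$.

**The translations agree.** By property 3, the Legendre transform $\varphi^*$ is finite everywhere. Its subdifferential is locally bounded, so the family $(C_i)$ is locally finite. By property 2 it covers almost all of $\mathbb R^d$, and hence all of it. Therefore $\varphi^*(y)=\max_i\{x_i\cdot y-\varphi(x_i)\}$, and the $C_i$ form a face-to-face tessellation by polytopes. The same is true of the $C_i'$.

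Suppose $C_i$ and $C_j$ share a facet $F$. Its outer normal from $C_i$ is $x_j-x_i$. The facet $F+a_i$ of $C_i'$ is shared with some $C_l'$, and $x_l-x_i$ must be parallel to $x_j-x_i$. No three Poisson points are collinear, so $l=j$. The facet of $C_j'$ with outer normal $x_i-x_j$ is then both $F+a_i$ and $F+a_j$. Thus $a_i=a_j$.

Any two cells are joined by a chain of shared facets, so all $a_i$ equal one vector $a$. Then $\nabla(\varphi')^*(y+a)=\nabla\varphi^*(y)$ almost everywhere, and $\varphi'-\varphi$ is affine. ∎

## C Proof of Proposition 5.3

**Tightness and stationarity.** Every point of $K$ is a Lebesgue point of $\rho_0$. So, given $x_0$, the process $\xi_k$ converges on bounded windows to the weighted Poisson process of intensity $\theta$. Lemma A.1(c) and the reverse Fatou lemma give
$$\limsup_k\mathbb E\operatorname{tr}\big[A^{-1}D^2\varphi_k^\circ(B_R)\big]\le d|B_R|.\tag{5}$$
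Together with (4), this makes $\varphi_k^\circ$ tight. Let $(\theta,A,\xi,\varphi)$ be a subsequential limit. Then $\varphi\ge0=\varphi(0)$.

For fixed $a$, the laws of $x_0$ and $x_0+ha$ differ by $o(1)$ in total variation. Since $\rho_0$ and $A$ are continuous on $K$, the pair $(\xi,D^2\varphi)$ is stationary given $(\theta,A)$.

**The Monge–Ampère equation.** Fix $M,\epsilon>0$. Call $(x,y)$ *bad* if
$$k\int_{B_{Mh}(y)}|\rho_1-\rho_1(Tx)|>\epsilon .$$
Lebesgue differentiation at $X'\sim\mu_1$ and the last assertion of Lemma A.1 give $\pi_k(\mathrm{bad})\to0$. Integrating over $x_0$ and using (1),
$$\mathbb E\sum_{|x_i^k|\le R}k\,\mu_1\{y\in L_i:(X_i,y)\text{ is bad}\}\le\frac{|B_R|}{|K|}\pi_k(\mathrm{bad})\to0 .$$
The masses $kw_i$ in this window are bounded away from zero in probability. Hence, with probability tending to one, each of these cells contains a $y$ for which $(X_i,y)$ is not bad.

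By tightness, all these cells have diameter less than $Mh$, except with a probability that is small for large $M$. Almost every $x_0\in K$ is a Lebesgue point of $\rho_0\mathbf 1_{K^c}$, so with probability tending to one all $X_i$ in the window belong to $K$. On $K$, the function $\rho_1\circ T=\rho_0/\det A$ is continuous. This proves (2).

Since $kw_i/\omega_i\to1$, we obtain $k|L_i|-\omega_i\det A/\theta\to0$ throughout the window. Continuity of MA gives property 2.

**The behavior at infinity.** By (5) and Fatou's lemma, $D^2\varphi$ has finite intensity. By the ergodic theorem, the Hessians of $R^{-2}\varphi(R\,\cdot)$ almost surely converge vaguely to $\bar A\,dx$, where $\bar A$ is a random positive semidefinite matrix with
$$\mathbb E\operatorname{tr}(A^{-1}\bar A)\le d .$$
By (4) and the normalization of $\varphi$, the functions themselves converge locally uniformly to $\frac12x\cdot\bar Ax$.

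Property 2 and the law of large numbers for $\xi$ give $\det\bar A=\det A$. The arithmetic–geometric mean inequality then gives $\operatorname{tr}(A^{-1}\bar A)\ge d$, with equality only if $\bar A=A$. Hence $\bar A=A$ almost surely, which is property 3.

Every subsequential limit is thus a stationary potential with $\varphi(0)=0$ and $\nabla\varphi(0)=0$. Its law is unique by Lemma 5.2. ∎

## D Proof of Lemma 5.4

Let $d\ge3$. Take $\mu_0=\mu_1$ uniform on the unit cube, and let $K$ be a smaller concentric cube. The classical matching bound is $\int|x-y|^2d\pi_k\le Ch^2$ (see Goldman & Trevisan, 2021). By (1),
$$\mathbb E\sum_{|x_i^k|\le R}k\int_{L_i}h^{-2}|y-X_i|^2\,d\mu_1(y)\le C_R .$$
So with probability arbitrarily close to one, some cell in a bounded window contains a point within $O(h)$ of $x_0$. Since $\varphi_k^\circ$ is tight, so is $h^{-1}(\nabla\varphi_k(x_0)-x_0)$, and hence so is $\varphi_k^{x_0}$.

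Moving the root by $ha$ translates both $\xi_k$ and $\nabla\varphi_k^{x_0}-\mathrm{id}$ by $a$. Any limit is therefore a stationary potential with $(\xi,\nabla\varphi-\mathrm{id})$ stationary. Thus $d$ is pinned.

In any pinned dimension, take such a potential and put $W=\nabla\varphi-\mathrm{id}$. By the ergodic theorem, the empirical distribution of each coordinate of $W$ over $B_R$ converges almost surely to a probability law. Subtract the smallest median of that law from the coordinate, and call the resulting field $V$.

The pair $(\xi,V)$ is stationary. Adding a constant to $W$ does not change $V$, so $V$ is a function of $D^2\varphi$, and hence of $\xi$ by Lemma 5.2. Stationarity makes this function covariant. The same lemma gives (3) for every other stationary potential, and the substitution in Appendix B handles general $(\theta,A)$. ∎

## E Proof of Theorem 3.1

We prove the theorem in every pinned dimension. Continuous convergence on a compact interval implies uniform convergence. It therefore suffices to show that
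$$\int g_k\,d(\nu_{k,t_k}-\mu_t)\to0\tag{6}$$
whenever $t_k\to t$ and the $g_k$ are measurable with $|g_k|\le1$. By exchanging the batches, we may assume $t\ge1/2$. Fix a regular $K$, and write $A_t=(1-t)I+tA$.

### E.1 A coarse description of the matching

For an integer $r$, tile $\mathbb R^d$ by cubes $Q$ of side $rh$ with centers $z_Q$, and keep those meeting $\operatorname{conv}K$. Let $b_Q$ be the least-norm element of $\partial\varphi_k(z_Q)$, rounded to the lattice $h\mathbb Z^d$. If $Q$ meets $K$, let $A_Q$ be the value of $A(\cdot)$ at a fixed point of $Q\cap K$. For $x$ in such a cube, put
$$p(x)=b_Q+A_Q(x-z_Q),\qquad J(x)=(1-t_k)x+t_k\,p(x).$$
The map $J$ depends on the batches only through the array $b=(b_Q)$.

**Lemma E.1.** *If $r=r_k\to\infty$ slowly enough, at a rate not depending on $(t_k)$, then in every dimension:*

*(a) for the cube $Q$ containing $x_0$, $\ (rh)^{-1}\sup\{|y-p(x)|:x\in Q,\ y\in\partial\varphi_k(x)\}\to0$ in probability;*

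*(b) $\|J_\#(\mu_0|_K)-(T_t)_\#(\mu_0|_K)\|\to0$ in probability;*

*(c) $b$ lies in a deterministic set of cardinality $e^{o(k)}$.*

*In a pinned dimension, also:*

*(d) $\varphi_k^{p(x_0)}$ is tight.*

*Proof.* We always require $r_kh\to0$.

(a) Property 3 gives $\sup_{|x|\le\sqrt d\,r}|\partial\varphi(x)-Ax|=o(r)$ almost surely. Apply Proposition 5.3 for each fixed $r$, then diagonalize.

(b) Choose $\delta_k\to0$ so that the quantity in (a) exceeds $\delta_k$ with probability $o(1)$. Call a cube *good* if its quantity is at most $\delta_k$. Let $c>0$ bound from below the eigenvalues of $(1-s)I+sA(x)$, for $s\in[0,1]$ and $x\in K$. Let $U$ be the set of points of $K$ that lie in a good cube, at distance more than $2\delta_krh/c$ from its boundary. Then $\mu_0(K\setminus U)\to0$ in probability.

For $x\in U\cap Q$, consider the convex function
$$x'\mapsto\tfrac12(1-t_k)|x'|^2+t_k\varphi_k(x')-J(x)\cdot x' .$$
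Its subgradients at $x'\in Q$ are within $\delta_krh$ of $((1-t_k)I+t_kA_Q)(x'-x)$. They point strictly outward on the sphere of radius $2\delta_krh/c$ about $x$, so its minimizers exist and lie inside that sphere. Thus $J(x)$ determines $Q$, and $J$ is injective on $U$.

The density $f_k$ of $J_\#(\mu_0|_U)$ therefore equals $\rho_0(x)/\det((1-t_k)I+t_kA_Q)$ at $J(x)$, and vanishes off $J(U)$.

The map $T_t$ is differentiable at every point of $K$. It is injective on $K$ because $A$ is positive definite there. So $(T_t)_\#(\mu_0|_K)$ has a density $f$ that equals $\rho_0(x)/\det A_t(x)$ at $T_t(x)$ and vanishes off $T_t(K)$.

By Lemma A.1(b), $J\to T_t$ uniformly on $K$. Compactness and continuity give $\limsup f_k\le f$ pointwise. The $f_k$ are uniformly bounded and have uniformly bounded supports, so $\int(f_k-f)_+\to0$. Their masses converge to that of $f$ in probability, which proves (b).

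(c) There are $n\asymp k/r^d$ cubes, and they form a connected graph when touching cubes are joined. By (4) and the bound on $\Delta\varphi_k$,
$$\sum_{Q\sim Q'}|b_Q-b_{Q'}|\le C(rh)^{1-d}+Cnh\le Crnh .$$
Fix a spanning tree. There are at most $Ch^{-d}=Ck$ choices for $b$ at its root. The increments along the tree, divided by $h$, form a point of $\mathbb Z^{d(n-1)}$ with $\ell^1$ norm at most $Crn$. Hence there are at most
$$Ck\,(Cr)^{dn}=\exp\big(O(\log k+kr^{-d}\log r)\big)=e^{o(k)}$$
possible arrays.

(d) Fix $r$, and put $u=(z_Q-x_0)/h$ for the cube containing $x_0$. This is a bounded function of $x_0$. In any joint subsequential limit, $\xi$ is therefore independent of $u$ given $(\theta,A)$. By Lemma 5.2, $\varphi$ is almost surely differentiable at $u$.

Up to a rounding error of at most $\sqrt d$, the vector $h^{-1}(p(x_0)-\nabla\varphi_k(x_0))$ thus converges in law to $V(u)-V(0)$, by (3). Both terms have the law of $V(0)$. Hence, for all $r$ and $M$,
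$$\limsup_k\mathbb P\big(h^{-1}|p(x_0)-\nabla\varphi_k(x_0)|>2M+\sqrt d\big)\le2\,\mathbb P(|V(0)|\ge M).$$
The right side does not depend on $r$. Diagonalization and tightness of $\varphi_k^\circ$ give (d). ∎

### E.2 Localization

Fix a smooth, radial, compactly supported probability density $\chi$, and write $\chi_s=s^{-d}\chi(\cdot/s)$. Put
$$S_k(x)=\sum_i\chi_h(X_i-x)\int_{L_i}g_k\big((1-t_k)X_i+t_ky\big)\,d\mu_1(y).$$
By (1), $\int\mathbb ES_k(x)\,dx=\int g_k\,d\nu_{k,t_k}$. Also $\mathbb E|S_k|\le\rho_0*\chi_h$, which tends to $\rho_0$ in $L^1$. Hence
$$\Big|\int g_k\,d\nu_{k,t_k}-|K|\,\mathbb ES_k(x_0)\Big|\le\mu_0(K^c)+o(1).\tag{7}$$

Let $\hat g_k(z)=g_k(J(x_0)+hz)$. View it as an element of the unit ball of $L^\infty(\mathbb R^d)$, which is compact and metrizable in the weak-$*$ topology. By Lemma E.1(d), any subsequence has a further subsequence along which
$$(\theta,A,\xi_k,\varphi_k^{p(x_0)},\hat g_k)\Rightarrow(\theta,A,\xi,\varphi,g).$$
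Given $(\theta,A)$, the limit $\varphi$ is a stationary potential, so (3) holds for some $v$.

In a Skorokhod representation, each rescaled cell $(L_i-p(x_0))/h$ lies in an $o(1)$-neighborhood of $\partial\varphi(x_i)$. Its volume converges to $|\partial\varphi(x_i)|$ by (2), so its indicator converges in $L^1$. Using (2) again, and $t>0$, we obtain
$$S_k(x_0)\Rightarrow S:=\frac{\theta}{\det A}\sum_i\chi(x_i)\int_{\partial\varphi(x_i)}g\big((1-t)x_i+ty\big)\,dy .\tag{8}$$
We have $|S_k(x_0)|\le\sum_i\chi(x_i^k)\,kw_i$. This bound converges in law to $\int\chi\,d\xi$, with convergence of the means, so it is uniformly integrable. Therefore $\mathbb ES_k(x_0)\to\mathbb ES$.

### E.3 Invariance and independence

For fixed $a$, with probability tending to one, $x_0+ha$ lies in $K$ and in the same cube as $x_0$. On this event, $p(x_0+ha)=p(x_0)+hA_Qa$. The limit law is therefore invariant under the map $\tau_a$ that fixes $(\theta,A)$, translates $\xi$ and $x\mapsto\nabla\varphi(x)-Ax$ by $a$, and translates $g$ by $A_ta$. By covariance of $V$, this map fixes $v$.

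We claim that
$$\text{given }(\theta,A,g,v),\ \ \xi\text{ is a weighted Poisson process of intensity }\theta.\tag{9}$$
Let $F$ be a bounded continuous function of the configuration in a bounded window. Put $F^\circ=F-\mathbb E[F(\xi)\mid\theta]$, and let $G$ be a bounded continuous function of $(\theta,A,g)$.

If the root is $x$ and the array $b$ has the value $\mathsf b$, then $G(\theta,A,\hat g_k)$ is a deterministic number $G_{\mathsf b}(x)$. Writing $\xi_k^x$ for the configuration rooted at $x$, set
$$W_{\mathsf b}=\int_KG_{\mathsf b}(x)\big[F(\xi_k^x)-\mathbb EF(\xi_k^x)\big]dx .$$
This variable is centered. Changing one pair $(X_i,\omega_i)$ changes it by at most $Ch^d=C/k$. The bounded differences inequality gives
$$\mathbb P(|W_{\mathsf b}|>\epsilon)\le2e^{-c\epsilon^2k}.$$
By Lemma E.1(c) and a union bound, $\max_{\mathsf b}|W_{\mathsf b}|\to0$ in probability. This maximum is bounded, so $\mathbb EW_b\to0$ for the actual random array $b$. In the limit, $\mathbb E[F^\circ G]=0$. This proves (9) without the conditioning on $v$.

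Now let $H$ be a bounded function of $v$. By invariance,
$$\mathbb E[F^\circ GH]=\mathbb E\Big[H\cdot\frac1{|B_R|}\int_{B_R}(F^\circ G)\circ\tau_a\,da\Big].$$
Given $(\theta,A,g)$, the integrands are bounded, centered, and independent at large distances. Their average tends to zero in $L^2$ as $R\to\infty$. This proves (9).

### E.4 Conclusion

By (3), the sets $\partial\varphi(x_i)-v$ are determined by $(\theta,A,\xi)$. Thus (8) and (9) give
$$\mathbb E[S\mid\theta,A,g,v]=\int g(z+tv)\,\zeta_{\theta,A}(z)\,dz,$$
where $\zeta_{\theta,A}\ge0$ depends only on $(\theta,A)$. By property 2, its integral is $\mathbb E[\int\chi\,d\xi\mid\theta]=\theta$.

Since $A_t$ is invertible, the law of $g$ given $(\theta,A,v)$ is invariant under all translations. The conditional mean of $g$ is therefore a constant function, and
$$\mathbb ES=\mathbb E\Big[\theta\int g\chi\Big]=\lim_k\mathbb E\big[\rho_0(x_0)\,(g_k*\chi_h)(J(x_0))\big].$$
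Lemma E.1(b) and convergence of mollifications in $L^1$ now give
$$|K|\,\mathbb ES_k(x_0)=\int g_k\,d(T_t)_\#(\mu_0|_K)+o(1).$$
Together with (7), this bounds the upper limit of the absolute value in (6) by $2\mu_0(K^c)$, which is arbitrarily small. ∎

## F Proof of Theorem 3.2

### F.1 Reduction to features

Suppose $\|\nu_k-\mu\|\to0$. Choose a bounded uniformly continuous $\eta'$ with $\int|\eta-\eta'|_1d\mu\le\epsilon$. The matching ignores labels, and $X-X'\to0$ in probability by Lemma A.1. Hence, uniformly over measurable $G:\mathbb R^d\to[-1,1]^m$ and over $\alpha$,
$$\mathbb E[G(\tilde X)\cdot\tilde Y]=\mathbb E\big[G(\tilde X)\cdot((1-t)\eta(X)+t\eta(X'))\big]=\int G\cdot\eta'\,d\nu_k+O(\epsilon)+o(1).$$
Replacing $\nu_k$ by $\mu$, and then $\eta'$ by $\eta$, gives $\|P_k-P\|\to0$.

In pinned dimensions, Appendix E gives $\|\nu_k-\mu\|\le\sup_t\|\nu_{k,t}-\mu\|\to0$, uniformly in $\alpha$. This covers $d\ge3$.

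It remains to prove $\|\nu_k-\mu\|\to0$ in a dimension that is not pinned. Here $T=\mathrm{id}$ and $A=I$ on a suitable regular $K$. Since $\nu_{k,t}=\nu_{k,1-t}$, we may take $t$ to have a fixed density on $[1/2,1]$.

### F.2 Matches are long

Put $u_k=h^{-1}(\nabla\varphi_k(x_0)-x_0)$. Take a joint subsequential limit of $(\theta,\xi_k,\varphi_k^\circ,u_k)$, with the limit $u$ in the compactification of $\mathbb R^d$ by the sphere of directions.

Moving the root by $ha$ replaces $u_k$ by $u_k+\nabla\varphi_k^\circ(a)-a$. This operation passes to the limit, since $\varphi$ is almost surely differentiable at $a$, and it preserves the limit law. It fixes the event $\{u\in\mathbb R^d\}$ and, off that event, the direction of $u$. By the averaging argument in E.3, both are independent of $\xi$ given $\theta$.

Suppose that $u$ is finite with positive probability. Conditionally on this event and on $\theta$, the function $\varphi(x)+u\cdot x$ is a stationary potential whose gradient minus the identity is jointly stationary with $\xi$. After rescaling, the dimension would be pinned.

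Hence $|u_k|\to\infty$ in probability. In any joint limit, the direction $e$ of $u$ is independent of $\xi$ given $\theta$.

### F.3 Averaging along a line

Fix $\theta$, $t\in[1/2,1]$ and a unit vector $e$. Let $\varphi$ be the normalized stationary potential with parameters $(\theta,I)$. Define
$$D_i=(1-t)x_i+t\,\partial\varphi(x_i),\qquad q=t^{-d}\sum_i\mathbf 1_{D_i},\qquad q_r=t^{-d}\sum_i\chi_r(x_i)\mathbf 1_{D_i}.$$
Let $\kappa_M$ be the uniform law on the segment $[0,Me]$. We claim that
$$\lim_{M\to\infty}\limsup_{r\to\infty}\mathbb E\|q_r*\kappa_M-\chi_r\|_{L^1}=0 .\tag{10}$$

The $D_i$ are subdifferentials of one convex function at distinct points. Their interiors are disjoint, so $q\le2^d$ almost everywhere. Property 3 gives $\sup_{z\in D_i}|z-x_i|=o(|x_i|)$. It follows that $\|q_r-\chi_rq\|_{L^1}\to0$.

Write $\langle\cdot\rangle$ for the limit of averages over $B_R$. By the same estimate, such averages over the sets $D_i$ can be computed by summing over $x_i\in B_R$. Lemma 5.2 and ergodicity of $\xi$ then give, almost surely, $\langle q\rangle=1$ and
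$$\langle q\,q(\cdot+a)\rangle=\Gamma(a):=\mathbb E\sum_i\chi(x_i)\,t^{-d}\int_{D_i}q(z+a)\,dz .$$
The ergodic theorem applies because the integrals over $D_i$ do not change when a linear function is added to $\varphi$.

The autocorrelation $\Gamma$ is positive definite, and it is continuous by dominated convergence. It is radial by Lemma 5.2, since a rotated stationary potential is again one. Hence $\Gamma$ is the Fourier transform of a finite rotation-invariant measure $\mathfrak s$. Dominated convergence and $\langle q\rangle=1$ give
$$\mathfrak s(\{0\})=\lim_{R\to\infty}\frac1{|B_R|}\int_{B_R}\Gamma=1 .$$
Rotation invariance gives $\mathfrak s(e^\perp\setminus\{0\})=0$. Therefore, as $M\to\infty$,
$$\langle|q*\kappa_M-1|^2\rangle=\int|\hat\kappa_M|^2d\mathfrak s-1\longrightarrow\mathfrak s(e^\perp)-1=0 .$$

By Cauchy–Schwarz and smoothness of $\chi$, almost surely
$$\limsup_r\|q_r*\kappa_M-\chi_r\|_{L^1}\le C\langle|q*\kappa_M-1|^2\rangle^{1/2}.$$
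Finally, $\|q_r\|_{L^1}=\theta^{-1}\int\chi_r\,d\xi$ is bounded in $L^2$ for $r\ge1$, uniformly over $\theta\in\rho_0(K)$. This proves (10), also after averaging over $\theta$ and $t$. By rotation invariance, the expectation in (10) does not depend on $e$.

### F.4 Conclusion

Let $|g_k|\le1$, and fix $r$ and $M$. Define $S_k$ as in E.2, with the random $t$ and with $\chi_r$ in place of $\chi$. Now put
$$\hat g_k(z)=g_k(Z_k+hz),\qquad Z_k=(1-t)x_0+t\nabla\varphi_k(x_0).$$

The variable $t$ has a density and is independent of the batches and the root, and $|u_k|\to\infty$. So replacing $t$ by $t+s/|u_k|$ in $S_k(x_0)$, with $s$ uniform on $[0,M]$, changes its expectation by $o(1)$. The replacement moves each interpolated point in the window by $h(s\,u_k/|u_k|+o(1))$.

The argument for (8), now using $\varphi_k^\circ$, gives along subsequences
$$\mathbb ES_k(x_0)-\mathbb E\big[\theta\,(g_k*\chi_{rh})(Z_k)\big]\longrightarrow\mathbb E\Big[\theta\int g\,(q_r*\kappa_M-\chi_r)\Big].$$
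By F.2 and (10), the left side tends to zero if $r=r_k\to\infty$ slowly enough. The bound (7) still holds, since $r_kh\to0$.

The function $g_k*\chi_{rh}$ is bounded and $C/(rh)$-Lipschitz, so Lemma E.1(a) allows us to replace $Z_k$ by $J(x_0)$. Applying Lemma E.1(b) for each $t$ gives
$$|K|\,\mathbb ES_k(x_0)=\int_Kg_k\,d\mu+o(1).$$
Hence $\limsup_k|\int g_k\,d(\nu_k-\mu)|\le2\mu(K^c)$, which is arbitrarily small. ∎

## G Proof of Proposition 3.4

Let class 1 be uniform on $B_1(-3e_1)\cup B_1(3e_1)$, with mass $1-\epsilon$. Let class 2 be uniform on $B_{1/2}(0)$, with mass $\epsilon\le1/2$. With probability at least $4^{-2k}$, the first batch lies in the left ball and the second in the right ball. The conditional law $\nu'$ of $\tilde X$ does not depend on $\epsilon$.

The conditional density of the matched pair is positive at every $(x,x')$ in the two balls. Indeed, take $s>0$ small, and suppose the other points of the two batches lie close enough to $x+se_1$ and $x'+se_1$, respectively. Monotonicity then forces $x$ to be matched to $x'$. Considering $t$ near $1/2$ shows that the density of $\nu'$ is positive almost everywhere on $B_{1/2}(0)$.

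The class 1 density of $P_k$ is at least $4^{-2k}$ times that of $\nu'$, whereas its class 2 density has integral $\epsilon$. As $\epsilon\to0$, the part of $B_{1/2}(0)$ on which class 2 wins or ties therefore has vanishing volume. ∎

## H Proof of Theorem 4.1

**Replacing the pair weights.** The two subsets intersect with probability at most $k^2/N=o(1)$, so we may condition them to be disjoint. Let $p(x,x')$ be the probability that $x$ is matched to $x'$ when each is completed to a batch by $k-1$ independent draws from $\mu$. Then $\pi_k=kp\cdot(\mu\otimes\mu)$, and in particular $\int p\,d(\mu\otimes\mu)=1/k$.

Given the training set, the ordered pair $(i,j)$ is selected with probability $k\hat p_{ij}/(N(N-1))$. Here $\hat p_{ij}$ is the fraction of disjoint completions within the training set for which $i$ is matched to $j$.

Given $X_i,X_j$, this fraction is a U-statistic of order $2k-2$ in the other $N-2$ points. Its kernel takes values in $[0,1]$, and its mean is $p(X_i,X_j)$. Its conditional variance is therefore at most $\frac{2k-2}{N-2}\,p(X_i,X_j)$ (Hoeffding, 1948). Replacing every $\hat p_{ij}$ by $p(X_i,X_j)$ changes the weights, in expected total variation, by at most
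$$k\Big(\frac{2k-2}{N-2}\cdot\frac1k\Big)^{1/2}=O(k/\sqrt N)=o(1).$$
For each $t$, the resulting random vicinal measure has the population vicinal law at $t$ as its mean.

**Concentration on small cubes.** Fix $t\in(0,1)$ and $M$. Let $\rho$ be the density of $\mu$, and put $D=\{x:|x|\le M,\ \rho(x)\le M\}$. Discarding pairs with an endpoint outside $D$ removes expected mass at most $2\mu(D^c)$.

Since $L^d=o(N^2/k)$, we can choose $s\le1$ with $Ls\to0$ and $k/(N^2s^d)\to0$. Cover the closed ball of radius $M$ by $O(s^{-d})$ disjoint cubes of side $s$.

The remaining mass of $Q\times\{c\}$ is a U-statistic of order two, with a kernel $H_{Q,c}$ satisfying
$$0\le H_{Q,c}\le k\,\mathbf 1_D(x)\mathbf 1_D(x')\mathbf 1_Q((1-t)x+tx'),\qquad\sum_{Q,c}\mathbb EH_{Q,c}\le1 .$$
The conditional mean of this kernel given either argument is at most $C_{M,t}\,ks^d$. The variance of the U-statistic is therefore at most
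$$C_{M,t}\Big(\frac{ks^d}{N}+\frac{k}{N^2}\Big)\mathbb EH_{Q,c}.$$
By Cauchy–Schwarz, the expected sum over $(Q,c)$ of the absolute deviations is
$$O\Big(\Big(\frac kN+\frac{k}{N^2s^d}\Big)^{1/2}\Big)=o(1).$$

For every $f\in\mathcal F_L$, the function $\ell(f(\cdot),c)$ is bounded and varies by $O(Ls)=o(1)$ on each cube. Letting $N\to\infty$ and then $M\to\infty$, the expected uniform deviation at this $t$ tends to zero. It is bounded uniformly in $t$, so dominated convergence gives
$$\mathbb E\sup_{f\in\mathcal F_L}|\hat{\mathcal E}^{mix}_{k,N}(f)-\mathcal E_k^{mix}(f)|\to0 .$$
Corollary 3.3(1) completes the proof. ∎
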